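\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bt}{\mathbf t}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}

\title{Globally Gated Deep Linear Networks with Many Gates:\\ Exact Bayes-Optimal Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Globally gated deep linear networks (GGDLNs) are nonlinear networks in which all neurons share $M$ fixed gates. Their kernel renormalization theory holds for fixed $M$ and a number of examples $P$ proportional to the width $N$. We solve the model rigorously when $M$ diverges and $P$ is proportional to the number of weights. We consider a random teacher with a matched Bayesian student, Gaussian inputs, bounded random gates, Gaussian label noise of variance $\Delta>0$, and any fixed depth $L\ge2$. The width satisfies $M^{k-1}\ll N\ll M^k$ for an integer $1\le k<L$, and the input dimension satisfies $M\ll N_0\ll MN$ with $N/N_0$ convergent. The mutual information and, away from phase transitions, the optimal generalization error are given by a variational formula. Its order parameter is an operator over a free probability space that couples different layers. The formula covers Heaviside gates and shows that $L-k$ layers control learning at this scale. For centered gates and $N\ll N_0$ it becomes a scalar problem, with a discontinuous transition exactly when $L-k\ge3$. When the depth is subsequently taken to infinity, learning is all-or-nothing for every admissible gate function. The error falls from that of the zero predictor to zero at $P\sim MN^2L\log L/\log(1+1/\Delta)$, while fixed-kernel methods learn nothing on this scale.
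\end{abstract}

\section{Introduction}

A theory of generalization in deep networks has to handle nonlinearity, finite width, and data sets large enough to determine the hidden weights. Most exact results give up at least one of these. Infinitely wide networks are Gaussian processes (GPs) with a fixed kernel \cite{lee}. Deep linear networks can be solved at finite width, but compute only linear functions \cite{ls21,hz}. Theories of kernel renormalization in nonlinear networks treat sample sizes comparable to the width or smaller \cite{pacelli,baglioni,hj}. With Gaussian inputs whose dimension is also comparable to the width, a random deep teacher is then learned no better than by a linear model \cite{cui,camilli}.

Building on gated linear networks \cite{veness}, Li and Sompolinsky \cite{ggdln} introduced GGDLNs as a nonlinear architecture that is tractable at finite width. For $P\propto N$ and fixed $M$ and $L$, they found that learning changes the shape of the GP kernel through matrix order parameters. They noted that these matrices have size up to $M^L$, so that moderate numbers of gates and layers already take a network outside their theory. They also suggested that finite width may prevent the loss of input information that affects deep GP kernels. This leaves two questions. How well does a GGDLN generalize when $M^L$ far exceeds its width? How much data does a very deep one need?

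We answer both for a random teacher, with $P$ proportional to the number of weights. In this regime, rigorous formulas are known for generalized linear models and for committee machines with finitely many hidden units \cite{glm,aubin}. At diverging width they are known for shallow models that reduce to sensing one rotationally invariant matrix \cite{xu}, where they confirm the predictions of \cite{maillard,erba}. The closest work on deep networks is the non-rigorous replica analysis of multilayer perceptrons by Barbier et al.\ \cite{mlp}. From three hidden layers on, it removes the low-order Hermite components of the activation, because the linear pathways between layers otherwise generate too many order parameters. Gates with nonzero mean create such pathways in a GGDLN, and our formula includes all of them. We are not aware of a published rigorous learning curve in this regime for a nonlinear network of arbitrary depth and diverging width.

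First, we define the model and bound the error of kernel methods. Second, we state the variational formula. We then use it to determine how generalization depends on the width, the mean of the gates and the depth. All proofs are in the Supplementary Information.

\section{Globally gated deep linear networks with many gates}\label{sec:model}

A GGDLN with $L$ hidden layers of width $N$ computes $f(x)=x_{L+1}$, where
\begin{equation}\label{eq:net}
x_1=\frac{W_1x}{\sqrt{N_0}},\qquad x_l=\frac1{\sqrt{MN}}\sum_{m=1}^Mg_m(x)\,W_l^mx_{l-1}\quad(2\le l\le L+1).
\end{equation}
Here $W_1$ is $N\times N_0$, the readouts $W_{L+1}^m$ are $1\times N$, and the other matrices are $N\times N$. Up to an overall scale, this is the architecture of \cite{ggdln}.

\textbf{Inputs and gates:} Inputs are standard Gaussian in $\R^{N_0}$. The gates are $g_m(x)=\chi(V_m\cdot x/\sqrt{N_0})$, with independent standard Gaussian vectors $V_m$ known to the learner. The function $\chi$ is bounded, measurable and not almost everywhere constant. With $Z\sim\mathcal N(0,1)$, we normalize $\E\chi(Z)^2=1$ and set
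\[
\mu=(\E\chi(Z))^2\in[0,1),\qquad\bar\mu=1-\mu .
\]
Sign gates have $\mu=0$. The Heaviside gates with threshold $b$ used in \cite{ggdln} have $\mu=\mathbb P(Z>b)$.

\textbf{Posterior distribution of network weights:} A teacher $f^*$ of the form \eqref{eq:net} has independent standard Gaussian weights $\theta^*$. It labels $P$ independent inputs by $y^\nu=f^*(x^\nu)+\sqrt\Delta\,Z^\nu$, with independent standard Gaussian $Z^\nu$. The student uses the true posterior, which is the Gibbs distribution of \cite{ggdln} at temperature $\Delta$. We write $\langle\cdot\rangle$ for posterior averages and study
\[
I_P=I(\theta^*;y^1,\dots,y^P\mid x^1,\dots,x^P,V),\qquad\epsilon_P=\E\big(f^*(x)-\langle f(x)\rangle\big)^2,
\]
where $x$ is a new input. No learning rule has expected error below $\epsilon_P$. In the terminology of \cite{ggdln}, the average bias and the average variance both equal $\epsilon_P$. The zero predictor has error $1+o(1)$.

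\textbf{Thermodynamic limit:} We fix $\chi$, $\Delta>0$ and integers $1\le k<L$. We let $M,N,N_0,P\to\infty$ with
\begin{equation}\label{eq:limit}
M^{k-1}\ll N\ll M^k,\qquad M\ll N_0\ll MN,\qquad\frac N{N_0}\to c\in[0,\infty),\qquad\frac PD\to\alpha>0,
\end{equation}
where $D=MN^2$ is the number of weights in one gated hidden layer and $a\ll b$ means $a/b\to0$. An example is $N=N_0\approx M^\kappa$ with any non-integer $\kappa\in(1,L-1)$. We put $n=L-k$.

\textbf{Generalization in infinitely wide GGDLNs:} Split every gate into its mean and its fluctuation. The terms of $f^*$ that contain more than $k$ fluctuations have limiting variance
\begin{equation}\label{eq:rho}
\rho=\sum_{j>k}\binom Lj\mu^{L-j}\bar\mu^{\,j}.
\end{equation}
A fixed kernel cannot learn these terms.

\begin{proposition}\label{prop:kernel}
In the limit \eqref{eq:limit}, consider any predictor in the span of $P$ functions that depend only on the gates and the training inputs. Its expected error is at least $\rho-o(1)$. This applies in particular to the mean GP predictor.
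\end{proposition}

\section{Operator overlap theory in finite-width GGDLNs}\label{sec:theory}

The means of the gates give each layer an ungated linear pathway. At large $N$ these pathways behave as free random variables \cite{voiculescu,ms}. Let $\cL=\{2,\dots,n+1\}$. For $l\in\cL$, let $C_l$ be $\sqrt\mu$ times a standard circular element. Let $\Sigma$ have the Marchenko--Pastur law with mean $1$ and variance $c$, and take all these elements to be $*$-free. Let $\mathcal A$ be the norm closure of their real $*$-polynomials, with its faithful trace $\tau$. On block matrices, traces are summed over the diagonal blocks.

For $1\le l<s\le n+2$, the propagator from the output of layer $l$ to the input of layer $s$ is $G_{sl}=C_{s-1}\cdots C_{l+1}$, with $G_{l+1,l}=1$. We set $G_{sl}=0$ for $s\le l$. Define matrices indexed by $\cL$ by $G=(G_{ll'})$ and
\begin{equation}\label{eq:AB0}
A^0_{ll'}=G_{l1}\Sigma G_{l'1}^*,\qquad B^0_{ll'}=\sum_{s=3}^{n+2}p_sG_{sl}^*G_{sl'},\qquad p_s=\binom{L+1-s}{k-1}\bar\mu^{\,k}\mu^{n+2-s}.
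\end{equation}
If each gated layer fluctuates independently with probability $\bar\mu$, then $p_s$ is the probability that the $k$-th fluctuation from the top occurs at layer $s$.

The order parameter is a self-adjoint $Q\in M_n(\mathcal A\otimes\mathcal A)$ with spectrum in $[0,1)$. Its two tensor factors refer to the postsynaptic and presynaptic index of a weight. It acts on self-adjoint block matrices by
\[
\Phi_Q(A)_{ll'}=\bar\mu\,(\id\otimes\tau)\big[Q_{ll'}(1\otimes A_{l'l})\big],
\]
and $\Phi_Q(A)$ is positive when $Q$ and $A$ are. Since $G$ is strictly triangular, the equation
\begin{equation}\label{eq:A}
A=A^0+G\,\Phi_Q(A)\,G^*
\end{equation}
has a unique solution, found in $n$ steps. With this $A$, define
\begin{equation}\label{eq:R}
R(Q)=\tau\big(B^0\Phi_Q(A)\big),\qquad\phi(Q)=-\tfrac12(\tau\otimes\tau)\big[Q+\log(1-Q)\big].
\end{equation}
The function $R$ is increasing. For a scalar $q$ it is $R(q)=\sum_{j>k}\binom Lj\mu^{L-j}\bar\mu^{\,j}q^{j-k}$, so $0\le R(Q)\le R(1)=\rho$. Finally, let $J(v)=\frac12\log(1+v/\Delta)$.

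\begin{theorem}\label{thm:main}
For the model of Section \ref{sec:model}, in the limit \eqref{eq:limit},
\begin{equation}\label{eq:main}
\frac{I_P}D\longrightarrow\cI(\alpha)=\inf_Q\Big\{\phi(Q)+\alpha J\big(\rho-R(Q)\big)\Big\}.
\end{equation}
The function $\cI$ is concave, so it is differentiable outside a countable set. At every $\alpha$ where it is differentiable,
\begin{equation}\label{eq:eps}
\epsilon_P\longrightarrow\epsilon(\alpha)=\Delta\big(e^{2\cI'(\alpha)}-1\big),
\end{equation}
and $\rho-R(Q)\to\epsilon(\alpha)$ along every minimizing sequence in \eqref{eq:main}.
\end{theorem}

At the remaining points we define $\epsilon(\alpha)$ using the right derivative. The gates enter only through $\mu$, and the three dimensions only through $k$ and $c$.

The formula has a simple interpretation. Suppose that, for each gate, its weights in the layers $\cL$ were observed through a linear Gaussian measurement with signal-to-noise operator $Q/(1-Q)$. Then $R(Q)$ is the part of $\rho$ that could be predicted. The blocks $Q_{ll'}$ with $l\ne l'$ appear because one fluctuation can enter the network at different layers. The stationarity condition of \eqref{eq:main} is
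\begin{equation}\label{eq:sp}
Q=\frac{t\Lambda}{1+t\Lambda},\qquad\Lambda_{ll'}=\bar\mu\,B_{ll'}\otimes A_{ll'},\qquad B=B^0+G^*\Phi_Q^*(B)\,G,
\end{equation}
with $t=\alpha/(\Delta+\rho-R(Q))$ and $\Phi_Q^*(B)_{ll'}=\bar\mu(\tau\otimes\id)[Q_{ll'}(B_{l'l}\otimes1)]$. The matrices over gate indices of \cite{ggdln} are thus replaced by a forward covariance $A$ and a backward covariance $B$ over neurons.

\section{Generalization}

\subsection{Effect of the width and of the mean of the gates}

The first layer, the readout and the top $k-1$ hidden layers do not appear in $\cL$. The proof shows that the labels carry only $o(D)$ nats about the parts of these layers that affect the output. For centered gates, multiplying the width by $M$ therefore has the same effect on $\epsilon(\alpha)$ as removing one layer, at fixed $c$.

\begin{theorem}\label{thm:gates}
The limit curve of Theorem \ref{thm:main} satisfies $\epsilon(0+)=\rho$ and $\epsilon(\alpha)\to0$ as $\alpha\to\infty$.

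(a) If $\mu>0$, then $\epsilon(\alpha)<\rho$ for every $\alpha>0$.

(b) If $\mu=0$ and $c=0$, then
\begin{equation}\label{eq:scalar}
\cI(\alpha)=\min_{0\le q<1}\Big\{-\frac n2\big[q+\log(1-q)\big]+\frac\alpha2\log\Big(1+\frac{1-q^n}\Delta\Big)\Big\}.
\end{equation}
The error equals $1$ for $\alpha<\alpha_c$ and is less than $1$ for $\alpha>\alpha_c$, where
\[
\alpha_c=\inf_{0<q<1}\frac{n\,[q+\log(1-q)]}{\log\big(1-q^n/(1+\Delta)\big)}.
\]
For $n=1$, $\alpha_c=0$. For $n=2$, $\alpha_c=1+\Delta$ and the error is continuous there. For $n\ge3$, $\alpha_c>0$ and the error jumps there.
\end{theorem}

By Proposition \ref{prop:kernel}, a finite-width network with Heaviside gates beats every fixed kernel at every $\alpha>0$. With centered gates and $n\ge2$, part (b) shows a range of $\alpha$ in which nothing can be learned.

\subsection{All-or-nothing learning in deeper networks}

As $L$ grows, $\rho\to1$, and kernel methods do no better than the zero predictor. The finite-width network has a sharp threshold that does not depend on the gates.

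\begin{theorem}\label{thm:depth}
Fix $\mu\in[0,1)$, $k$, $c$ and $\Delta$, and let $L\to\infty$ after the limit \eqref{eq:limit}. For $\beta>0$,
\[
\epsilon(\beta L\log L)\longrightarrow\begin{cases}1,&\beta<1/\log(1+1/\Delta),\\0,&\beta>1/\log(1+1/\Delta).\end{cases}
\]
\end{theorem}

This makes the suggestion of \cite{ggdln} precise for a random teacher. Finite width does overcome the failure of the deep kernel, at a cost of $\log L/\log(1+1/\Delta)$ examples per weight. Any correlation with the teacher requires a squared error of order $1/L$ in a typical weight, which takes about $\frac12\log L$ nats. Until that precision is reached, each example supplies $\frac12\log(1+1/\Delta)$ nats. A similar logarithm is known for rank-one spiked tensors of large order \cite{pwb}, and \eqref{eq:scalar} resembles their replica potential \cite{lesieur}.

\section{Discussion}

We have determined the Bayes-optimal learning curve of GGDLNs in a regime where $M^L\gg N$ and the hidden weights must be learned. The curve separates the roles of three architectural choices. The width sets the number of layers that are costly to learn. The mean of the gates decides whether learning starts immediately. The depth sets the precision to which the weights must be known.

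The analysis has limitations. It needs a matched prior and Gaussian inputs, and it does not cover the fixed-$M$ regime of \cite{ggdln}. It excludes the boundary widths $N\asymp M^k$, where permutations of one more gate contribute to the output covariance. Theorem \ref{thm:depth} takes the depth to infinity last. All results concern the posterior, and we do not show that gradient descent or any other efficient algorithm attains them. The contrast between the two parts of Theorem \ref{thm:gates} suggests that the mean of the gates also matters for that question.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Information (SI)\end{center}

\section{Derivation of the operator overlap theory}

We reduce the network to a tensor train, using the Wick calculus of random tensor networks \cite{hayden}. We then solve the problem of observing this train in Gaussian noise. That step combines joint convexity of the free energy, as in \cite{cmx}, with a covering argument in the spirit of \cite{cd}. Finally we pass from Gaussian noise to training examples, which gives a relation of the type found in \cite{glm,xu}.

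Throughout, $K$ denotes constants that do not depend on the dimensions. We write $\tr=\Tr/N$, $\|X\|_2^2=\tr XX^\top$ and $\|X\|_1=\tr|X|$. For operators on $\R^n\otimes\R^N\otimes\R^N$ we write $\tr_2=\Tr/N^2$. Tensors carry the Euclidean norm. For a set $U$ of legs of a tensor $\bt$, let $\bt_U$ be the matrix whose rows are indexed by $U$, and put $\mathfrak p_U(\bt)=\Tr[(\bt_U\bt_U^\top)^2]$. Note that $\mathfrak p_U^{1/4}$ is a norm. Besides standard concentration inequalities and the asymptotic freeness of Gaussian matrices, we use two published facts.

\paragraph{(F1) Gaussian channels \cite{gsv,rpd}.} Let $Y=H^{1/2}S+Z$, where $S$ has finite fourth moments and $Z$ is standard Gaussian. The free energy
\[
\mathrm{KL}(Y\,\|\,Z)=\tfrac12\E S^\top HS-I(S;Y)
\]
is convex in $H\succeq0$, with gradient $\frac12\E\langle S\rangle\langle S\rangle^\top$. For $H=h\,\mathrm{Id}$, the posterior covariance satisfies $\frac d{dh}\E\Tr\Cov(S)=-\E\|\Cov(S)\|_F^2$. Both statements also hold conditionally on other observations.

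\paragraph{(F2) Homogeneous sums \cite{pt,npr}.} Consider multilinear polynomials of bounded degree, with no constant term, in independent centered variables of unit variance and uniformly bounded third absolute moments. Suppose their symmetric coefficient tensors are bounded and satisfy $\mathfrak p_U\to0$ for every nonempty proper $U$, and that all degrees are at least two. Then the polynomials are asymptotically normal: their characteristic functions differ by $o(1)$ from those of centered Gaussians with the same variance.

\subsection{Reduction to a tensor train}\label{sec:reduce}

\paragraph{Separating the gates from the input.}
Take $M+1$ standard Gaussian matrices $W_l^0,\dots,W_l^M$ in each gated layer. For $\gamma\in\R^{M+1}$ put $W_l(\gamma)=\sum_m\gamma_mW_l^m$ and
\[
f(\gamma,z)=(N^LN_0)^{-1/2}\,W_{L+1}(\gamma)\cdots W_2(\gamma)W_1z .
\]
Averaging over the weights gives
\begin{equation}\label{eq:gp}
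\E f(\gamma,z)f(\gamma',z')=(\gamma\cdot\gamma')^L\,z\cdot z'/N_0 .
\end{equation}
Let $\bar g$ be the average of the $g_m(x)$. The vector $\gamma(x)=(\bar g,(g-\bar g\mathbf 1)/\sqrt M)$ is an isometric linear image of $g/\sqrt M$. Hence $x\mapsto f(\gamma(x),x)$ has the law of the network \eqref{eq:net}, and we use this representation.

Since $M\ll N_0$, the orthonormal rows $v_m$ of $(VV^\top)^{-1/2}V$ satisfy $\max_m|v_m-V_m/\sqrt{N_0}|\to0$ in probability. We may assume $\E\chi(Z)\ge0$. The variables $\xi_m=(\chi(v_m\cdot x)-\sqrt\mu)/\sqrt{\bar\mu}$ are independent, bounded and centered, with unit variance. Let $z$ be $x$ with its component in the span of the $v_m$ resampled. Then $z$ is independent of $\xi$, and $\E|x-z|^2=2M=o(N_0)$.

Put $\gamma^\circ=(\sqrt\mu,\sqrt{\bar\mu/M}\,\xi)$. Approximating $\chi$ by continuous functions gives $\E|\gamma(x)-\gamma^\circ|^2\to0$. By \eqref{eq:gp}, the network is within $o(1)$ in $L^2$ of
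\begin{equation}\label{eq:paths}
f(\gamma^\circ,z)=\sum_{S\subseteq\{2,\dots,L+1\}}\omega_S^{1/2}\;\bt_S\cdot(\xi^{\otimes|S|}\otimes z),\qquad\omega_S=\mu^{L-|S|}\bar\mu^{|S|}.
\end{equation}
Here $\bt_S$ has entries $W_{L+1}^{m_{L+1}}\cdots W_2^{m_2}W_1/\sqrt{N^LM^{|S|}N_0}$, where $m_l$ ranges over $1,\dots,M$ for $l\in S$ and $m_l=0$ otherwise. It is a chain of independent Gaussian cores joined by bonds of dimension $N$. It has $|S|$ gate legs, ordered from the top, and one input leg, and $\E\|\bt_S\|^2=1$.

The entries of $\bt_S$ are uncorrelated and have equal variance. Deleting the entries with a repeated gate index therefore changes $\bt_S$, and the sum \eqref{eq:paths}, by $O(1/M)$ in mean square. We denote this deletion by a superscript $\circ$.

\paragraph{Fourth moments.}
A \emph{bottom segment} consists of the input leg and the $r$ lowest gate legs, for some $r\ge0$. A \emph{top part} is the product of the cores from the readout down to some layer. We view it as a matrix with $N$ columns, normalized to have expected squared norm $1$. For $|S|=k$, let $u_S$ be the top part of $\bt_S$ that ends with layer $\min S$.

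\begin{lemma}\label{lem:wick}
(i) $\E\|\bt_S\|^4=O(1)$, and $\E\,\mathfrak p_U(\bt_S)=o(1)$ for every nonempty proper $U$.

(ii) If $U$ contains the input leg, omits at least $k$ gate legs, and is not a bottom segment, then $\E\,\mathfrak p_U(\bt_S)=o(1/N)$.

(iii) A top part $u$ with at least $k$ gate legs satisfies $\E\|u^\top u\|_F^2=O(1/N)$.

(iv) If $|S|=|S'|=k$ and $\sigma$ permutes the $k$ gate legs, then $\E\|Nu_S^\top\sigma u_{S'}-\mathbf 1_{\{S=S',\,\sigma=\id\}}\mathrm{Id}\|_2^2\to0$.
\end{lemma}

\begin{proof}
Each expectation involves four copies of the chain. Wick's formula is a sum over the choice of one of three pairings at each core. In $\mathfrak p_U$, the legs in $U$ prescribe one pairing and the other legs prescribe a different one. A term carries a factor $1/N$ for each \emph{broken} bond, whose two cores have different pairings. It carries a factor $1/d$ for each \emph{mismatched} leg of dimension $d$, whose core does not have the prescribed pairing. If $U$ is nonempty and proper, at least one such factor occurs. This gives (i).

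For (ii), two broken bonds give $N^{-2}$. With exactly one broken bond some leg is mismatched, because $U$ is not a bottom segment, so the term is $o(1/N)$. With no broken bond, all legs outside $U$ or all legs in $U$ are mismatched. The term is then at most $M^{-k}$ or $(MN_0)^{-1}$, and both are $o(1/N)$. In (iii), every term has a broken bond, a mismatched column leg, or $k$ mismatched gate legs.

For (iv), $\|u_S^\top\sigma u_{S'}\|_F^2$ involves copies $1,4$ of $u_S$ and copies $2,3$ of $u_{S'}$. The column legs prescribe the pairing $(14)(23)$. This pairing is also forced in any layer where the two chains do not use the same core. The gate legs are joined by $2k$ edges, each between copies $1,2$ or copies $3,4$. They contribute $M^{\lambda-2k}$, where $\lambda$ is the number of loops formed by these edges and the Wick pairs.

If no bond is broken and no column leg is mismatched, all pairings are $(14)(23)$. Each loop then uses at least two edges, and the term is at most $M^{-k}=o(1/N)$. Any other term is $o(1/N)$ unless it has exactly one factor $1/N$ and $\lambda=2k$. The condition $\lambda=2k$ requires the pairing $(12)(34)$ at all gated cores, together with $S=S'$ and $\sigma=\id$. The column leg is then mismatched, so all cores must have this pairing, and this single term equals $1/N$. Expanding the square in (iv) and using $\E\|u_S\|^2=1$ finishes the proof.
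\end{proof}

\paragraph{Revealing a negligible set of weights.}
For $2\le l\le L$, let $\Pi_l$ project onto the span of the vectors $(W_{L+1}^{m_{L+1}}\cdots W_{l+1}^{m_{l+1}})^\top$ that have at most $k-1$ nonzero indices $m_i$. Its rank is $O(M^{k-1})=o(N)$. Let $\Omega$ consist of $V$, $W_1$, the readouts, all $W_l^0$, and all $\Pi_lW_l^m$.

By induction from the top, $\Pi_l$ is determined by the part of $\Omega$ in higher layers. Apart from $V$, the variable $\Omega$ thus consists of
\[
d_\Omega=O(NN_0+N^2+M^kN)=o(D)
\]
orthonormal linear measurements of the weights, each chosen from the earlier answers. It determines every $u_S$, and every $\bt_S$ with $|S|\le k$.

Let $\theta'=\sqrt{1-\eta^2}\,\theta^*+\eta\theta''$, with $\theta''$ an independent copy of $\theta^*$. The chain rule gives $I(\Omega;\theta')\le d_\Omega\log(1/\eta)$. By multilinearity, $\E(f_{\theta^*}(x)-f_{\theta'}(x))^2\le K\eta^2$. So, given $\theta'$, the labels carry at most $KP\eta^2$ nats about $\theta^*$. Adding the two bounds and letting $\eta\to0$ gives
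\begin{equation}\label{eq:cheap}
I(\Omega;y^1,\dots,y^P\mid x^1,\dots,x^P,V)=o(D).
\end{equation}

For $l\in\cL$ and $1\le m\le M$, put $w_l^m=(1-\Pi_l)W_l^m+\Pi_l\bar W_l^m$, where $\bar W$ is an independent copy of $W$. Given the higher layers, $w_l$ is standard Gaussian and independent of $\Pi_lW_l$. Hence $w\in\R^{nD}$ is standard Gaussian and independent of $\Omega$. For $l>n+1$ there are at most $k-1$ gated layers above $l$, so $(1-\Pi_l)W_l^m$ does not affect the output. Given $\Omega$, the network is therefore a function $f_w$ of $w$ alone.

For $|S|>k$, let $\tilde\bt_S$ be $\bt_S$ with $W$ replaced by $w$ at all elements of $S$ except the $k$ highest. It has the same law as $\bt_S$. Make the replacements one at a time, and let $u$ be the top part above the layer $l$ being replaced. By Lemma \ref{lem:wick}(iii), the mean square change is
\[
2\,\E\|u\Pi_l\|_F^2\le2\,\E\big[\|u^\top u\|_F(\operatorname{rank}\Pi_l)^{1/2}\big]=o(1).
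\]
Thus $\E\|\bt_S-\tilde\bt_S\|^2\to0$.

\paragraph{Typical values of $\Omega$.}
We need one more estimate. The tangent kernel of layers $2,\dots,L$ is
\[
\Theta(x,x')=\sum_{l=2}^L\Big(\frac{\partial f}{\partial x_l}\cdot\frac{\partial f}{\partial x'_l}\Big)\frac{g(x)\cdot g(x')}M\,\frac{x_{l-1}\cdot x'_{l-1}}N .
\]
All factors have bounded moments of every order, as does $f(x)$. For independent inputs, $x_l\cdot x_l'/N\to0$ in probability by induction on $l$. Indeed, given the previous layer it is an average of $N$ independent terms, whose mean is a bounded multiple of the previous overlap. Hence
\begin{equation}\label{eq:ntk}
\E\,\Theta(x,x)^2=O(1),\qquad\E\,\Theta(x,x')^2=o(1).
\end{equation}

From now on $C_l=\sqrt{\mu/N}\,W_l^0$ and $\Sigma=W_1W_1^\top/N_0$, unless the free limit is specified. We build $G$, $A^0$, $B^0$, $\Phi_Q$, $R_N$ and $\phi_N$ from these matrices as in Section \ref{sec:theory}, with $\tr$ in place of $\tau$.

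Call a deterministic sequence of values of $\Omega$ \emph{typical} if three conditions hold. The norms $\|C_l\|_\op$ and $\|\Sigma\|_\op$ are below a fixed large constant. The mixed moments of these matrices converge to their free limits. The finitely many moment estimates above hold conditionally on $\Omega$. By asymptotic freeness and Markov's inequality, there are events of probability arbitrarily close to one from which every sequence is typical. A limit that holds along all typical sequences therefore holds in probability. \emph{Until Section \ref{sec:gen} we fix a typical sequence and condition on it.}

\paragraph{The tensor train.}
Let $X^m=\sqrt{\bar\mu/(MN)}\,\operatorname{diag}(w_l^m)_{l\in\cL}$. Let $\Gamma_0$ be the column of blocks $G_{l1}W_1/\sqrt{N_0}$, so that $\Gamma_0\Gamma_0^\top=A^0$. Concatenating horizontally over $m$, define
\[
\Gamma_1=(X^m\Gamma_0)_m,\qquad\Gamma_{j+1}=(X^mG\,\Gamma_j)_m,\qquad T(w)=N^{-1/2}(B^0)^{1/2}(\Gamma_1,\dots,\Gamma_n).
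\]
Then $T(w)\cdot T(w')=\tr B^0\Psi(w,w')$, where $\Psi(w,w')=\sum_{j\ge1}\Gamma_j(w)\Gamma_j(w')^\top$.

Let $\mathcal K$ be the convex set of $w$ on which $\sum_mX^mX^{m\top}$ and $\sum_mX^{m\top}X^m$ have operator norm at most $9$. Its complement has probability at most $2ne^{-MN/2}$. On $\mathcal K$ we have $|w|^2\le KD$, and $\|\Gamma_j\|_\op\le K$ by induction. Changing one factor $X^m$ at a time gives
\begin{equation}\label{eq:lip}
\|T(w)\|\le K,\qquad\|T(w)-T(w')\|\le K|w-w'|/\sqrt D .
\end{equation}
Let $\bar w$ be the projection of $w$ onto $\mathcal K$. We redefine $T(w)$ as $T(\bar w)$, so that \eqref{eq:lip} holds everywhere.

\begin{lemma}\label{lem:equiv}
There are functions $f_0$ and $\tilde f_w$ of $(\xi,z)$, with $f_0$ independent of $w$, and a set $\mathcal G$ with $\mathbb P(w\in\mathcal G)\to1$, such that $\tilde f_w=0$ for $w\notin\mathcal G$ and:

(a) $\E(f_w-f_0-\tilde f_w)^2\to0$;

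(b) $\E_{\xi,z}\tilde f_w\tilde f_{w'}=T(w)\cdot T(w')+o(1)$, uniformly over $w,w'\in\mathcal G$;

(c) $\int\tilde f_w\,d\lambda(w)$ is asymptotically normal for any signed measures $\lambda$ of bounded total variation.
\end{lemma}

\begin{proof}
By Markov's inequality we can choose $\mathcal G\subseteq\mathcal K$ on which the following hold uniformly: $\|\tilde\bt_S-\tilde\bt_S^\circ\|=o(1)$, and $\tilde\bt_S$ satisfies the bounds on $\mathfrak p_U$ in Lemma \ref{lem:wick}(i),(ii). On $\mathcal K$ we also have $\|\tilde\bt_S\|\le K$ whenever $\omega_S>0$. Let $f_0$ be the part of \eqref{eq:paths} with $|S|\le k$. On $\mathcal G$, let $\tilde f_w$ be the remaining part with $\tilde\bt_S^\circ$ in place of $\bt_S$.

Polynomials of this form with different degrees are orthogonal. Two of them with $j$ gate legs and tensors $\bt^\circ,\bt'^\circ$ have covariance $\sum_\pi\bt^\circ\cdot\pi\bt'^\circ$, where $\pi$ runs over the permutations of the gate legs. Part (a) now follows from the preceding estimates. Part (c) follows from (F2), because the triangle inequality for $\mathfrak p_U^{1/4}$ controls both the symmetrization and the integral.

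For (b), we may drop the superscripts $\circ$. Suppose $\pi$ moves one of the $j-k$ lowest gate legs. Then it maps some bottom segment with at most $j-k$ gate legs to a set $U$ as in Lemma \ref{lem:wick}(ii). Across a bottom segment, $\tilde\bt_{S'}(w')$ has rank at most $N$. H\"older's inequality for Schatten norms gives
\[
|\tilde\bt_S(w)\cdot\pi\tilde\bt_{S'}(w')|\le\big(N\mathfrak p_U(\tilde\bt_S(w))\big)^{1/4}\|\tilde\bt_{S'}(w')\|=o(1).
\]
Only the permutations $\sigma$ of the top $k$ legs remain. Now $\sum_{|S|=k+j}\omega_S^{1/2}\tilde\bt_S=b\,\Gamma_j$, where $b$ is the row of blocks
\[
b_l=\sum_{|S|=k}\big(\bar\mu^{\,k}\mu^{n+2-\min S}\big)^{1/2}u_S\,G_{\min S,\,l}.
\]
So the covariance is $\sum_\sigma\tr\big(Nb^\top\sigma b\,\Psi(w,w')\big)+o(1)$. There are $\binom{L+1-s}{k-1}$ sets $S$ of size $k$ with minimum $s$. Lemma \ref{lem:wick}(iv) therefore gives $\|\sum_\sigma Nb^\top\sigma b-B^0\|_2\to0$. Since $\|\Psi\|_\op\le K$, this proves (b).
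\end{proof}

\subsection{The tensor train in Gaussian noise}

Let $DF_N(t)$ be the free energy of the observation $\sqrt{tD}\,T(w)+Z$. Let
\[
F_N^\star(t)=\max_{0\preceq Q\prec1}\big\{\tfrac t2R_N(Q)-\phi_N(Q)\big\},
\]
where $Q$ ranges over all symmetric operators on $\R^n\otimes\R^N\otimes\R^N$ in this interval. Such an operator acts on $w$ by acting on each $w^m=(w_l^m)_{l\in\cL}$.

\begin{proposition}\label{prop:gauss}
$\E\|T\|^2\to\rho$, and $F_N(t)-F_N^\star(t)\to0$ for every $t\ge0$.
\end{proposition}

\paragraph{Lower bound.}
Let $w,w'$ be jointly Gaussian, each standard, with cross-covariance $Q$. Then, uniformly in $0\preceq Q\preceq1$,
\begin{equation}\label{eq:stab}
\E\,T(w)\cdot T(w')=R_N(Q)+o(1).
\end{equation}
To see this, remove the projection onto $\mathcal K$, at a cost $o(1)$. The entries with a repeated gate index contribute $O(1/M)$ by Cauchy--Schwarz. For distinct indices the pairs $(w^m,w'^m)$ are independent, and $\E X^mAX'^{m\top}=\Phi_Q(A)/M$. These entries therefore sum to the expansion of \eqref{eq:A} and \eqref{eq:R}, up to $O(1/M)$. Taking $Q=1$ gives $\E\|T\|^2\to\rho$.

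Now add an observation of $w$ with signal-to-noise operator $H=Q/(1-Q)$, and call the joint free energy $DF_N(t,H)$. At $t=0$ the posterior is Gaussian, two posterior samples have cross-covariance $Q$, and
\begin{equation}\label{eq:leg}
F_N(0,H)=\tfrac12\tr_2[H-\log(1+H)]=\tfrac12\tr_2HQ-\phi_N(Q).
\end{equation}
By (F1), $F_N(t,0)$ lies above the tangent plane at $(0,H)$. With \eqref{eq:stab}, this reads $F_N(t)\ge\frac t2R_N(Q)-\phi_N(Q)-o(1)$.

\paragraph{The posterior mean is a tensor train.}
For the upper bound we observe $\bar w$ in place of $w$, and we keep the notation $F_N(t,H)$. For bounded $H$ this changes \eqref{eq:leg} by $o(1)$. Indeed, conditioning on whether $w\in\mathcal K$ changes a mutual information by at most $\log2$, and the event $w\notin\mathcal K$ contributes at most $K\,\E|w|^2\mathbf 1_{w\notin\mathcal K}$.

Fix $t>0$ and $\eta\in(0,1)$, and put $t_1=(1-\eta)t$. Since $|\bar w|^2\le KD$, (F1) provides $h\le M^{-1/4}$ such that the posterior at $(t_1,h\,\mathrm{Id})$ has $\E\|\Cov(\bar w)\|_F^2\le KDM^{1/4}$. Let $\hat w=\langle\bar w\rangle$, which lies in $\mathcal K$. We claim that
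\begin{equation}\label{eq:fact}
\E\|\langle T\rangle-T(\hat w)\|^2\to0 .
\end{equation}
By induction on $j$, it suffices to show $\E\sum_m\|\langle\delta X^m\,U\rangle\|_2^2\to0$. Here $\delta X^m=X^m(\bar w-\hat w)$, and $U$ is any matrix function of $\bar w$ with $nN$ rows and $\|U\|_\op\le K$.

Split $\bar w-\hat w=e+e'$, where $e$ lies in the eigenspaces of $\Cov(\bar w)$ with eigenvalue at most $\sqrt M$. The contribution of $e'$ is at most
\[
K\,\E\langle|e'|^2\rangle/D\le K\,\E\|\Cov(\bar w)\|_F^2/(D\sqrt M)\le KM^{-1/4}.
\]
Write $U_{lj}$ for the rows of $U$. By Cauchy--Schwarz in $j$, the contribution of $e$ is at most
\[
\frac1{MN^2}\sum_{m,l,i}\Big|\sum_j\langle e^m_{l,ij}U_{lj}\rangle\Big|^2\le\frac1{MN}\sum_{l,j}\sum_{m,i}\big|\langle e^m_{l,ij}U_{lj}\rangle\big|^2\le\frac{\sqrt M}{MN}\sum_{l,j}\langle|U_{lj}|^2\rangle\le\frac K{\sqrt M}.
\]
The second inequality uses $\langle ee^\top\rangle\preceq\sqrt M$. This proves \eqref{eq:fact}.

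\paragraph{Labeling the posterior.}
We do not assume that overlaps concentrate. Instead, let $\Psi_\ell$ be the point nearest to $\Psi(\hat w,\hat w)$ in a fixed $1/M$-net, in operator norm, of the positive $nN\times nN$ matrices of norm at most $K$. The label $\ell$ is a function of the observations and takes at most $\exp(KN^2\log M)=e^{o(D)}$ values. For $\delta\in(0,1/2)$, define
\[
Q_\ell=\E\Big[\frac1M\sum_m\hat w^m\hat w^{m\top}\,\Big|\,\ell\Big],\qquad\hat Q_\ell=\min(Q_\ell,1-\delta),\qquad H_\ell=\frac{\hat Q_\ell}{1-\hat Q_\ell}.
\]

Add a third observation $(\eta H_\ell)^{1/2}\bar w+Z''$. For each fixed value of the label, let $\mathcal F_\ell$ be the log-likelihood ratio of all three observations against pure noise. Its mean is $DF_N(t_1,h+\eta H_\ell)$. The combined signal has norm at most $K_\delta\sqrt D$ and is $K_\delta$-Lipschitz in $w$, by \eqref{eq:lip}. Hence $\mathcal F_\ell$ is a $K_\delta\sqrt D$-Lipschitz function of $w$ and the noises. Gaussian concentration gives
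\[
\E\max_\ell(\mathcal F_\ell-\E\mathcal F_\ell)\le K_\delta\sqrt{DN^2\log M}=o(D).
\]

Now use the actual label. Given the first two observations, the expected increase in the log-likelihood ratio is a relative entropy with respect to a standard Gaussian. This is at least half the squared mean, namely $\frac\eta2\hat w^\top H_\ell\hat w$. Using $h\to0$ and then convexity, we obtain
\[
F_N(t_1)+\frac\eta2\E\tr_2H_\ell Q_\ell\le\E F_N(t_1,\eta H_\ell)+o(1)\le(1-\eta)F_N(t)+\eta\,\E F_N(0,H_\ell)+o(1).
\]
Insert \eqref{eq:leg} and the bound $F_N(t)-F_N(t_1)\le\eta tF_N'(t)$. The result is
\begin{equation}\label{eq:cost}
\E\phi_N(\hat Q_\ell)+\frac{1-\delta}{2\delta}\,\E\tr_2(Q_\ell-\hat Q_\ell)\le tF_N'(t)-F_N(t)+o(1).
\end{equation}
The right side is bounded. So $\E\tr_2(Q_\ell-\hat Q_\ell)\le K\delta+o(1)$, with $K$ independent of $\delta$ and $\eta$.

\paragraph{Upper bound.}
The matrix $\Psi=\Psi(\hat w,\hat w)$ satisfies $\Psi=\Phi_{\tilde Q}(A^0+G\Psi G^\top)$ exactly, with $\tilde Q=\frac1M\sum_m\hat w^m\hat w^{m\top}$. Since $\hat w\in\mathcal K$, replacing $\Psi$ by $\Psi_\ell$ causes an error $O(1/M)$ in operator norm. The equation is then linear in $\tilde Q$, and we average it given $\ell$. For positive $Q$ and $A$,
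\begin{equation}\label{eq:phibound}
\tr\Phi_Q(A)\le\min\big(\|A\|_\op\tr_2Q,\ \|Q\|_\op\tr A\big).
\end{equation}
The first of these bounds gives
\[
\big\|\Psi_\ell-\Phi_{\hat Q_\ell}(A^0+G\Psi_\ell G^\top)\big\|_1\le K/M+K\tr_2(Q_\ell-\hat Q_\ell).
\]
The map $\Psi\mapsto\Phi_{\hat Q_\ell}(G\Psi G^\top)$ is nilpotent, and it is bounded in $\|\cdot\|_1$ by the second bound. So $\Psi_\ell$ is within a constant multiple of this error of the exact solution. Together with \eqref{eq:fact}, this yields
\[
\E R_N(\hat Q_\ell)\ge\E\|\langle T\rangle\|^2-K\delta-o(1)\ge2F_N'(t_1)-K\delta-o(1).
\]
The last step holds because the observation of strength $h$ can only increase $\E\|\langle T\rangle\|^2$. Combining this with \eqref{eq:cost},
\[
F_N^\star(t)\ge F_N(t)-t\big[F_N'(t)-F_N'(t_1)\big]-K\delta-o(1).
\]
Pass to any subsequence along which the convex, uniformly Lipschitz functions $F_N$ converge. Where the limit is differentiable, letting $\eta,\delta\to0$ gives $F_N(t)\le F_N^\star(t)+o(1)$. Both sides are uniformly Lipschitz, so this holds for all $t$. Proposition \ref{prop:gauss} follows. \qed

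\subsection{The free limit of the order parameter}

\begin{proposition}\label{prop:free}
$F_N^\star(t)\to F^\star(t)=\sup_Q\{\frac t2R(Q)-\phi(Q)\}$, with $Q$ as in Section \ref{sec:theory}.
\end{proposition}

\begin{proof}
Call an operator \emph{polynomial} if its blocks are real polynomials in $C_l,C_l^\top,\Sigma$, or sums of tensor products of such polynomials. Take a self-adjoint polynomial operator and clip its spectrum to $[0,1-\delta]$. By the Weierstrass theorem and the convergence of moments, $R_N$ and $\phi_N$ evaluated at this operator converge to their free counterparts. The convergence is uniform over polynomials of bounded degree and bounded coefficients. This gives $\liminf F_N^\star\ge F^\star$. For the converse, it suffices to show that near-maximizers can be approximated in operator norm by such a bounded family, with $\delta$ fixed.

Add $\eta\,\mathrm{Id}$ to $A^0$ and $B^0$, where $0<\eta<1$. This changes $R_N$ by $O(\eta)$, uniformly in $Q$. Let $Q$ be a maximizer of the modified problem. Define $A$, $B$ and $\Lambda=\Lambda(B,A)$ by \eqref{eq:A} and the last two equations of \eqref{eq:sp}. These operators are positive. They are also bounded, because $\Phi_Q(A)\preceq\Phi_1(A)=\bar\mu\operatorname{diag}(\tr A_{ll})$, and similarly for $\Phi_Q^*$.

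Differentiating \eqref{eq:A} gives $dR_N=\tr_2(\Lambda\,dQ)$. By the first-order condition, $Q$ also maximizes the strictly concave function $Q'\mapsto\frac t2\tr_2\Lambda Q'-\phi_N(Q')$. Hence
\[
Q=\mathsf Q(B,A):=t\Lambda(B,A)\big(1+t\Lambda(B,A)\big)^{-1},
\]
and $Q\preceq1-\delta$ with $\delta$ independent of $N$ and $\eta$.

Keep this pair $(A,B)$ fixed, and define a map on pairs of positive matrices by
\[
\mathcal T(A',B')=\Big(A^0+G\,\Phi_{\mathsf Q(B',A)}(A)\,G^\top,\ \ B^0+G^\top\Phi^*_{\mathsf Q(B,A')}(B)\,G\Big).
\]
It fixes $(A,B)$. It is monotone and concave in the positive semidefinite order, because $\lambda/(1+\lambda)$ is operator monotone and operator concave. Moreover $\mathcal T(0)\succeq\eta\,\mathrm{Id}\succeq(\eta/K)(A,B)$. The usual induction for concave monotone maps \cite{kras} gives
\[
\big(1-(1-\eta/K)^j\big)(A,B)\preceq\mathcal T^j(0)\preceq(A,B).
\]
A number of iterations independent of $N$ therefore approximates $(A,B)$ to any given accuracy.

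Now replace $\lambda/(1+\lambda)$ by an approximating polynomial. In the first component of $\mathcal T$, the fixed matrix $A$ occurs only in the tensor factor that is traced out. It therefore contributes only bounded scalar coefficients to a polynomial in the blocks of $B'$. The same holds for $B$ in the second component. By induction, each iterate is approximated in operator norm by polynomial operators whose degree and coefficients are bounded independently of $N$. The same is then true of $(A,B)$ and of $Q$. Letting $\eta\to0$ finishes the proof.
\end{proof}

\subsection{From Gaussian noise to training examples}

Observe both $P$ examples and the process $Y_t=t\sqrt D\,T(w)+Z_t$, where $Z_t$ is a Brownian motion. Let $DI_N(P/D,t)$ be their mutual information with $w$, given the inputs and interpolated linearly in $P$. Let $v_N=2\partial_tI_N=\E\|T-\langle T\rangle\|^2$. Posterior samples are marginally distributed according to the prior, so Lemma \ref{lem:equiv}(a),(b) gives
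\begin{equation}\label{eq:var}
\E\big(f_w(x)-\langle f(x)\rangle\big)^2=v_N+o(1).
\end{equation}

\begin{proposition}\label{prop:samples}
For $\alpha,t\ge0$, with $v(Q)=\rho-R(Q)$,
\[
I_N(\alpha,t)\to\cI(\alpha,t):=\inf_Q\big\{\phi(Q)+\tfrac t2v(Q)+\alpha J(v(Q))\big\}.
\]
\end{proposition}

The functions $I_N$ are uniformly Lipschitz and concave in each variable. Let $I$ be a subsequential limit, and let $v(\alpha,t)=2\partial_t^+I(\alpha,t)$. Propositions \ref{prop:gauss} and \ref{prop:free} give $I(0,t)=\cI(0,t)$. We must show that $I=\cI$.

\paragraph{Concentration of the free energy.}
Let $P=O(D)$, and let $\mathcal F_t$ be the logarithm of the prior average, over $w'$, of
\[
\exp\Big(-\frac1{2\Delta}\sum_\nu(y^\nu-f_{w'}(x^\nu))^2+\sqrt D\,Y_t\cdot T(w')-\frac{tD}2\|T(w')\|^2\Big).
\]
We claim that $\operatorname{Var}\mathcal F_t=o(D^2)$. By Jensen's inequality, removing one example changes $\mathcal F_t$ by at most $\langle(y^\nu-f(x^\nu))^2\rangle/2\Delta$, where the bracket omits that example. The Efron--Stein inequality thus bounds the variance due to the examples by $O(P)$.

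For the teacher $w$ and the noise $Z_t$ we use the Gaussian Poincar\'e inequality. By \eqref{eq:lip}, $Y_t$ contributes $O(\sqrt D)$ to the gradient. The labels contribute $\Delta^{-1}\sum_\nu r_\nu\nabla_wf_w(x^\nu)$, where the residuals $r_\nu=\langle f(x^\nu)\rangle-y^\nu$ have bounded fourth moments. The gradient in $w$ is a projection of the gradient in the original weights. So the squared norm of this contribution is at most $\Delta^{-2}|r|^2\|(\Theta(x^\nu,x^{\nu'}))_{\nu\nu'}\|_F$. Its mean is $o(D^2)$ by \eqref{eq:ntk}, which proves the claim.

\paragraph{Concentration of the posterior variance.}
Fix $P=\lfloor\alpha D\rfloor$ and a point $t>0$ at which $I(\alpha,\cdot)$ is differentiable. Then $v_N(t)\to v=v(\alpha,t)$. We use the martingale $\langle T\rangle_s$ of stochastic localization \cite{em}. For $s\in[t,t+\eta]$,
\begin{equation}\label{eq:mart}
\E\|\langle T\rangle_s-\langle T\rangle_t\|^2\le v_N(t)-v_N(t+\eta),
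\end{equation}
which vanishes when $N\to\infty$ and then $\eta\to0$.

By It\^o's formula, $\mathcal F_{t+\eta}-\mathcal F_t$ equals $\frac D2\int_t^{t+\eta}\|\langle T\rangle_s\|^2ds$ plus a martingale of variance $O(D)$. Hence $\|\langle T\rangle_t\|^2$ concentrates. So does $\|T\|^2$, by \eqref{eq:lip}.

By (F1), some $s\in[t,t+\eta]$ has $\E\|\Cov_s(T)\|_F^2\le K/(\eta D)$. The law of total covariance and \eqref{eq:mart} then give $\E\|\Cov_t(T)\|_F\to0$. Let $w^1,w^2$ be independent posterior samples and put $\delta T^a=T(w^a)-\langle T\rangle$. Then $\delta T^1\cdot\delta T^2$ and $\delta T^a\cdot\langle T\rangle$ tend to zero in probability. Consequently
\begin{equation}\label{eq:overlap}
\delta T^a\cdot\delta T^b\to v\,\mathbf 1_{a=b}\quad\text{in probability}.
\end{equation}

\paragraph{Information in one more example.}
For a new input, put $u_a=\tilde f_{w^a}-\langle\tilde f\rangle$. By Lemma \ref{lem:equiv}(b),(c) and \eqref{eq:overlap}, the pair $(u_1,u_2)$ converges in law to two independent $\mathcal N(0,v)$ variables. Therefore $\E|\langle e^{isu}\rangle-e^{-s^2v/2}|^2\to0$ for each real $s$. By Lemma \ref{lem:equiv}(a), the posterior law of $f(x)$, shifted by $f_0+\langle\tilde f\rangle$, converges weakly in probability to $\mathcal N(0,v)$.

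Mutual information is lower semicontinuous, so the new label carries at least $J(v)-o(1)$ nats. It carries at most $J(v)+o(1)$, by \eqref{eq:var} and the Gaussian maximum entropy bound. The information per example is nonincreasing in $P$. Hence, for $\delta>0$,
\begin{equation}\label{eq:hj}
I(\alpha+\delta,t)-I(\alpha,t)\le\delta J(v(\alpha,t))\le I(\alpha,t)-I(\alpha-\delta,t),
\end{equation}
where the second inequality needs $\delta\le\alpha$. Since $v$ is right-continuous in $t$, \eqref{eq:hj} holds for all $t\ge0$.

\paragraph{Solving for $I$.}
For $v_0\ge0$ and $\lambda=1/(\Delta+v_0)$, concavity of $J$ gives
\[
j(v_0):=J(v_0)-\tfrac\lambda2v_0=\max_{v\ge0}\big\{J(v)-\tfrac\lambda2v\big\}.
\]
Take $v_0=v(Q)$. By the first inequality in \eqref{eq:hj}, the upper right derivative of $a\mapsto I(a,t+\lambda(\alpha-a))$ is at most $J(v_-)-\frac\lambda2v_-\le j(v_0)$, where $v_-=2\partial_t^-I$. Thus
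\[
I(\alpha,t)\le I(0,t+\lambda\alpha)+\alpha j(v_0)\le\phi(Q)+\tfrac t2v_0+\alpha J(v_0),
\]
and so $I\le\cI$.

For the converse, fix $\eta>0$ and minimize $I(a,s)-\cI(a,s)+\eta a$ over the compact set $0\le a\le\alpha$, $0\le s\le t+(\alpha-a)/\Delta$. Suppose a minimizer has $a>0$, and take $v_0=v(a,s)$. The point $(a-\delta,s+\lambda\delta)$ lies in the set for small $\delta$. Concavity in $s$, the second inequality in \eqref{eq:hj} at $s+\lambda\delta$, and right-continuity give
\[
I(a-\delta,s+\lambda\delta)\le I(a,s)-\delta j(v_0)+o(\delta).
\]
The definition of $\cI$ gives $\cI(a-\delta,s+\lambda\delta)\ge\cI(a,s)-\delta j(v_0)$. The minimized function therefore decreases by at least $\eta\delta-o(\delta)$, a contradiction. So the minimum is attained at $a=0$, where the function is zero. Letting $\eta\to0$ gives $I\ge\cI$, which proves Proposition \ref{prop:samples}. \qed

\subsection{Generalization}\label{sec:gen}

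We now remove the side information and prove Theorem \ref{thm:main}. Set $T=0$ whenever $\|C_l\|_\op$ or $\|\Sigma\|_\op$ exceeds its fixed bound. The conditional errors and $I_N(\alpha,0)$ are at most $K\,\E[f(x)^2\mid\Omega]$, which is uniformly integrable. We may therefore average over $\Omega$. Proposition \ref{prop:samples} at $t=0$, together with \eqref{eq:cheap}, gives \eqref{eq:main}.

Suppose $\cI$ is differentiable at $\alpha$. If $v$ is a limit point of $v(Q)$ along a minimizing sequence, then $J(v)$ is a supergradient of $\cI$ at $\alpha$. Hence $v=\epsilon(\alpha)$. Near-minimizers at $(\alpha',t)$ form a minimizing sequence at $(\alpha,0)$ as $(\alpha',t)\to(\alpha,0+)$. Both one-sided derivatives $2\partial_t^\pm\cI(\alpha',t)$ therefore tend to $\epsilon(\alpha)$.

Let $\epsilon_{P,t}$ be the optimal error when $(\Omega,Y_t)$ is also known. If $P/D\to\alpha'$ and $t>0$, then \eqref{eq:var} and concavity place all limit points of $\epsilon_{P,t}$ between these two derivatives. Since $\epsilon_P\ge\epsilon_{P,t}$, we get $\liminf\epsilon_P\ge\epsilon(\alpha)$.

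For the upper bound, let $\iota_p$ be the mutual information between $y^{p+1}$ and $(\Omega,Y_t)$, given the gates, the first $p$ examples and $x^{p+1}$. The chain rule, \eqref{eq:cheap} and \eqref{eq:lip} give $\sum_{p<P}\iota_p\le KtD+o(D)$. So for small $\delta>0$, some $p\in[(\alpha-\delta)D,P)$ has $\iota_p\le Kt/\delta+o(1)$.

The difference $\epsilon_p-\epsilon_{p,t}$ is the mean squared distance between the two conditional means of $y^{p+1}$. Labels have bounded fourth moments, so H\"older's and Pinsker's inequalities bound it by $K\sqrt{\iota_p}$. Errors are nonincreasing in the number of examples, and hence
\[
\epsilon_P\le\epsilon_{\lfloor(\alpha-\delta)D\rfloor,\,t}+K\sqrt{t/\delta}+o(1).
\]
Letting $t\to0$ and then $\delta\to0$ proves \eqref{eq:eps}. \qed

\section{Derivation of the generalization properties}

For a scalar $q$ we write $\varphi(q)=-\frac12[q+\log(1-q)]=\frac12\sum_{r\ge2}q^r/r$.

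\subsection{Kernel methods}

We prove Proposition \ref{prop:kernel}. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the $P$ functions. It is independent of the teacher, and the error is at least $\E\|(1-\Pi)f^*\|^2$. Replace $f^*$ by \eqref{eq:paths} with the tensors $\bt_S^\circ$, at a cost $o(1)$.

Terms with different $S$ are uncorrelated over the teacher, so their contributions add. The covariance operator of a term with $|S|=j$ has trace $\omega_S+o(1)$ and norm at most $j!/(M^jN_0)$. For $j>k$, the projection therefore captures at most $KP/(M^{k+1}N_0)=O(N^2/(M^kN_0))=o(1)$ of it. Summing $\omega_S$ over $|S|>k$ gives $\rho$. \qed

\subsection{Dependence on the gates}

We prove Theorem \ref{thm:gates}. Near-minimizers satisfy $\frac14(\tau\otimes\tau)Q^2\le\phi(Q)\le\alpha J(\rho)+o(1)$. By the free version of \eqref{eq:phibound}, $R(Q)\le K(\tau\otimes\tau)Q$, so $\epsilon(0+)=\rho$. Concavity gives $\cI'(\alpha)\le\cI(\alpha)/\alpha$. Taking a scalar $Q$ close to $1$ shows that $\cI(\alpha)/\alpha\to0$ as $\alpha\to\infty$.

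If $\mu>0$, then $R(q)$ has a positive linear term while $\varphi(q)=O(q^2)$. Hence $\cI(\alpha)<\alpha J(\rho)$, which proves (a).

If $\mu=c=0$, then $\mathcal A=\R$, $Q$ is an $n\times n$ matrix, and $R(Q)=\prod_lQ_{ll}$. Hadamard's inequality gives $\phi(Q)\ge\sum_l\varphi(Q_{ll})$. Since $u\mapsto\varphi(e^u)$ is convex, this sum is at least $n\varphi(R(Q)^{1/n})$. This proves \eqref{eq:scalar}.

A value $q>0$ does better than $q=0$ exactly when $\alpha$ exceeds the ratio in the definition of $\alpha_c$. This ratio diverges as $q\to1$. For $n=1$ it tends to $0$ as $q\to0$. For $n=2$ it tends to $1+\Delta$ as $q\to0$, and it is strictly larger for every $q>0$, because
\[
-(1+\Delta)\log\Big(1-\frac{q^2}{1+\Delta}\Big)\le-\log(1-q^2)<4\varphi(q).
\]
The minimizers therefore tend to $0$ as $\alpha\downarrow1+\Delta$. For $n\ge3$ the ratio also diverges as $q\to0$. Then $\alpha_c>0$, and the minimizers stay bounded away from $0$ as $\alpha\downarrow\alpha_c$. \qed

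\subsection{Large depth}

We prove Theorem \ref{thm:depth}. Here all operators are the free ones, and constants do not depend on $L$. The main step is to show that, for each fixed $\delta>0$ and uniformly in $Q$,
\begin{equation}\label{eq:deep}
R(Q)\ge\delta\quad\Longrightarrow\quad\phi(Q)\ge\big(\tfrac12-o(1)\big)L\log L .
\end{equation}

Let $A$ solve \eqref{eq:A}. For $2\le s\le n+2$, put
\[
A_s=G_{s1}\Sigma G_{s1}^*+\sum_{l,l'\in\cL}G_{sl}\,\Phi_Q(A)_{ll'}\,G_{sl'}^*,
\]
so that $A_s=A_{ss}$ for $s\in\cL$. Define $\bar A_s$ in the same way, with $\Phi_1(A)$ in place of $\Phi_Q(A)$. Write $a_s=\tau(A_s)$, $\bar a_s=\tau(\bar A_s)$ and $e_s=\bar a_s-a_s\ge0$.

We have $\Phi_1(A)=\bar\mu\operatorname{diag}(a_l)$. By freeness, $\tau(G_{sl}G_{sl}^*)=\mu^{s-l-1}$ and $\tau(G_{s1}\Sigma G_{s1}^*)=\mu^{s-2}$. It follows that
\[
\bar a_2=1,\qquad\bar a_{s+1}=\mu\bar a_s+\bar\mu a_s=\bar a_s-\bar\mu e_s .
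\]
So $\bar a_s$ is nonincreasing, and $\sum_se_s\le1/\bar\mu$.

Let $\mathcal E=\Phi_{1-Q}(A)\succeq0$, and let $\hat G=(G_{sl})$ with $3\le s\le n+2$ and $l\in\cL$. Then $\tau(\hat G\mathcal E\hat G^*)=\sum_se_s$. The inverse of $\hat G$ is bidiagonal: $(\hat G^{-1}u)_l=u_{l+1}-C_lu_l$, with $u_2=0$. Its norm is at most $3$, so $\tau(\mathcal E)\le9/\bar\mu$.

Put $d_l=(\tau\otimes\tau)(1-Q_{ll})\in(0,1]$. For $l\ge3$ we have $\bar A_l\succeq\bar\mu a_{l-1}$, and hence
\[
\tau(\mathcal E_{ll})=\bar\mu\,(\tau\otimes\tau)\big[(1-Q_{ll})(1\otimes A_l)\big]\ge\bar\mu\,(\bar\mu a_{l-1}d_l-e_l).
\]
Summing over $l$ and using the bound on $\sum_se_s$ gives $\sum_{l=3}^{n+1}\bar a_{l-1}d_l\le K$.

By \eqref{eq:AB0}, $R(Q)\le\sum_sp_s\bar a_s\le\bar a_l+\sum_{s<l}p_s$ for every $l$. For $l\le L-\sqrt L$ the last sum is $o(1)$, since it is at most the probability of fewer than $k$ successes in $\lfloor\sqrt L\rfloor$ trials with success probability $\bar\mu$. So $R(Q)\ge\delta$ implies $\bar a_l\ge\delta/2$ for these $l$, and
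\[
\sum_{3\le l\le L-\sqrt L}d_l\le2K/\delta .
\]
Apply Jensen's inequality to the spectral measure of $Q$ in the state $X\mapsto(\tau\otimes\tau)X_{ll}$. This gives $\phi(Q)\ge\sum_l\varphi(1-d_l)$. Each term is nonnegative and at least $\frac12(\log(1/d_l)-1)$. Restricting to $3\le l\le L-\sqrt L$ and using the convexity of $\log(1/d)$ proves \eqref{eq:deep}.

Now set $\alpha=\beta L\log L$, and recall that $\rho\to1$. By \eqref{eq:deep}, the quantity minimized in \eqref{eq:main} is at least $\big(\min\{\beta J(1-\delta),\frac12\}-o(1)\big)L\log L$. The choices $Q=0$ and $Q=1-1/(L\log L)$ give matching upper bounds, since the second has $\rho-R(Q)\le1/\log L$. Therefore
\[
\frac{\cI(\beta L\log L)}{L\log L}\longrightarrow\min\big\{\beta J(1),\tfrac12\big\}.
\]
The functions on the left are concave in $\beta$, with right derivative $J(\epsilon(\beta L\log L))$. These derivatives converge wherever the limit is differentiable. They tend to $J(1)$ for $\beta<1/(2J(1))$ and to $0$ for $\beta>1/(2J(1))$. Since $2J(1)=\log(1+1/\Delta)$, the theorem follows. \qed

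\end{document}
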